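\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\roa}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\op}{\mathsf{P}}
\newcommand{\zpo}{\mathsf{P}_{\mathrm{Zu}}}

\begin{document}
\title{A Short Proof of Universal Approximation\\ by Locally Stable Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Harting, Johansson, Tarbouriech, and Barreau: their Zubov projection layer approximates every sufficiently smooth vector field with an exponentially stable equilibrium, uniformly on compact subsets of the region of attraction. The layer acts pointwise through a map that is continuous at every value of the target, so no condition on vanishing rates is needed. The target Lyapunov function comes from a geometrically convergent series in the iterates of one time-$\tau$ map. Hartman's theorem, decay estimates for variational equations, and all second derivatives are avoided, and the vector field need only be $\Cc^1$. We also show that a boundary condition claimed for the target, which plays no part in the approximation, needs an extra hypothesis and can always be restored by changing the integrand.
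\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} an ordinary differential equation (ODE)
\begin{equation}\label{eq:sys}
  \dot x=f(x),\qquad x\in D\subseteq\Rn,
\end{equation}
is identified from data, it is desirable that the model keep the stable equilibrium of the system. This can be enforced by learning a Lyapunov function together with the vector field and correcting the field along the gradient of that function. Harting, Johansson, Tarbouriech, and Barreau \cite{HJTB} choose the correction so that a Zubov equation \cite{Zubov,VV} holds, in order to describe the region of attraction (ROA) of the model as a sublevel set.

Their main result, \cite[Corollary~2]{HJTB}, says that this constraint costs no expressivity. If the components of the model range over dense classes, then every exponentially stable field that is $\Cc^1$, and $\Cc^3$ near the equilibrium, can be approximated on compact subsets of its ROA. The purpose of this paper is to prove that result with as little machinery as possible.

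\subsection{Related Works}
Projection along a learned Lyapunov gradient is due to Manek and Kolter \cite{MK}. For the Zubov layer, the only proof of universality that we know is that of \cite{HJTB}, which has two parts. Theorem~1 of \cite{HJTB} estimates the error of the layer, provided that the target Lyapunov function $V$ keeps $\|f\|/\|\nabla V\|$ bounded near the origin. Theorem~2 of \cite{HJTB} verifies this for $V=\tanh U$, where $U$ is the integral of $\|x\|^2$ along trajectories. The verification uses Hartman's $\Cc^1$-linearization theorem, perturbation theory for the first and second variational equations, a converse Lyapunov theorem for time-varying linear systems, and the Hessian of $U$.

It was already known that $U$ is $\Cc^1$ when $f$ is; see \cite[Theorem~2.46]{Giesl} and \cite[Proposition~2]{LMFZ}. The customary argument differentiates under the improper integral and therefore needs a decay estimate for the variational equation. Liu \cite[Theorem~7]{Liu} avoids that estimate by constructing a different function from a local Lyapunov function and a cutoff. These results do not concern the projection layer. Our argument treats $U$ itself, with no such estimate and no gluing. It borrows two standard devices: passing from a flow to a time-$\tau$ map, and summing along orbits as in discrete-time converse theorems \cite{BKBG,GieslD}.

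\subsection{Contributions}
The tools below are classical; the contribution is the shorter route. Theorems~\ref{thm:layer}--\ref{thm:target} and Corollaries~\ref{cor:zubov}--\ref{cor:main} carry the same numbers as their counterparts in \cite{HJTB}.

\textbf{Universal approximation:} A compactness argument replaces the error estimates for the layer and shows that the hypothesis on $\|f\|/\|\nabla V\|$ can be deleted (Theorem~\ref{thm:layer}). As a result, every strict Lyapunov function with values below $1$ is an admissible target (Lemma~\ref{lem:target}). The main result follows without the $\Cc^3$ assumption (Corollary~\ref{cor:main}).

\textbf{Target Lyapunov function:} One geometric series gives the regularity of the target of \cite{HJTB} (Theorem~\ref{thm:target}). The bound on $\|f\|/\|\nabla V\|$, although no longer needed, follows in one line with a sharp constant.

\textbf{Maximality:} Theorem~2 of \cite{HJTB} also asserts that $V\to1$ at the boundary of the ROA. In the stated generality this clause is false, as a planar polynomial example shows. We determine when $V$ is maximal and obtain maximality unconditionally for a modified integrand (Proposition~\ref{prop:max}). The main result does not depend on this clause.

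\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:ua} contains the whole proof of the main result. Section~\ref{sec:max} treats maximality, and Section~\ref{sec:concl} concludes. The Appendix covers a second reading of the density hypothesis.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_r$ for the open ball of radius $r$ about $0$, and $\|h\|_{\Cc(\Omega)}\triangleq\sup_{\Omega}\|h\|$. A map $F$ has Jacobian $DF$ and $k$th iterate $F^k$. Domains are open, connected, and contain $0$. A function is \emph{positive definite} if it is zero at $0$ and positive elsewhere. For $b\in\Rn$, put $v(b)\triangleq b/\|b\|$ if $b\ne0$, and $v(0)\triangleq0$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
We first collect the textbook facts that are used and recall the layer. We then state what is to be proved.

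\subsection{Preliminaries}
\subsubsection*{Flows}
Let $f\in\Cc^1(D,\Rn)$ on a domain $D$, with $f(0)=0$ and $A\triangleq Df(0)$. Let $\pi(\cdot,x)$ be the solution of \eqref{eq:sys} starting at $x$, with maximal forward interval $[0,T(x))$. The flow $\pi$ is $\Cc^1$ on its domain, which is open in $[0,\infty)\times D$, and
\begin{equation*}
  \pi(t+s,x)=\pi(s,\pi(t,x)),\qquad D_x\pi(t,0)=e^{tA}.
\end{equation*}
A trajectory that stays in a compact subset of $D$ has $T(x)=\infty$. See \cite[Sections~2.3--2.5]{Perko}. If $A$ is Hurwitz, that is, all its eigenvalues have negative real part, then $e^{tA}\to0$, and the ROA
\begin{equation*}
  \roa\triangleq\{x\in D\mid T(x)=\infty,\ \pi(t,x)\to0\text{ as }t\to\infty\}
\end{equation*}
is a positively invariant domain \cite[Theorem~4.7, Lemma~8.1]{Khalil}.

\subsubsection*{Projection Layers}
For vector fields $f_0,g$ and scalar functions $\psi,V,\omega$, the generic layer and the Zubov layer of \cite{HJTB} are
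\begin{align*}
  \op(f_0,g,\psi)&\triangleq f_0-v(g)v(g)^\top f_0+v(g)\psi,\\
  \zpo(f_0,V,\omega)&\triangleq\op\bigl(f_0,\nabla V,-\omega(1-V^2)\bigr).
\end{align*}
On a domain $E$, the inputs of $\zpo$ range over $\M_E\triangleq\mathcal F_E\times\mathcal V_E\times\mathcal P_E$, where
\begin{itemize}
  \item $\mathcal F_E$ consists of the continuous vector fields vanishing at $0$;
  \item $\mathcal V_E$ consists of the positive definite $\Cc^1$ functions whose only critical point is $0$;
  \item $\mathcal P_E$ consists of the continuous positive definite functions.
\end{itemize}

\subsection{Problem Formulation}
\begin{assumption}\label{ass}
$f\in\Cc^1(D,\Rn)$, $f(0)=0$, and $A\triangleq Df(0)$ is Hurwitz.
\end{assumption}
This is \cite[Assumption~1]{HJTB} without the requirement that $f$ be $\Cc^3$ near $0$. Fix a class $\Mhat\subseteq\M_D$ of approximators, for instance triples of neural networks.

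\begin{definition}
Let $E\subseteq D$ be a domain and $\Omega\subset E$ be compact. The class $\Mhat$ is \emph{dense in $\M_E$ on $\Omega$} if for each $(f_0,V,\omega)\in\M_E$ there are $(f_j,V_j,\omega_j)\in\Mhat$ such that $(f_j,V_j,\nabla V_j,\omega_j)\to(f_0,V,\nabla V,\omega)$ uniformly on $\Omega$.
\end{definition}
In \cite{HJTB}, density is applied to targets defined on $\roa$, so we take $E=\roa$. The Appendix shows that $E=D$ would also suffice.

\textbf{Problem:} Under Assumption~\ref{ass} and density on a compact set $\Omega\subset\roa$, show that $f$ is a uniform limit on $\Omega$ of fields in $\zpo(\Mhat)$.

\section{Universal Approximation}\label{sec:ua}
We show in turn that the layer is continuous in its inputs, that any strict Lyapunov function with values below $1$ yields an input whose image is $f$, and that such a function exists on $\roa$.

\subsection{Continuity of a Projection Layer}
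\begin{theorem}\label{thm:layer}
Let $z=(f,g,\psi)$ be continuous on a compact set $\Omega$. Suppose that $f$ and $\psi$ vanish wherever $g$ does, and that $g^\top f=\|g\|\psi$. If $z_j\to z$ uniformly on $\Omega$, then $\op(z_j)\to f$ uniformly on $\Omega$.
\end{theorem}
\begin{proof}
The layer is composition with the map
\begin{equation*}
  \Phi(a,b,s)\triangleq\bigl(I-v(b)v(b)^\top\bigr)a+v(b)s
\end{equation*}
on $\Rn\times\Rn\times\R$, and the hypotheses give $\Phi\circ z=f$. The map $\Phi$ is continuous wherever $b\ne0$. It is also continuous at $(0,0,0)$, because $\|\Phi(a,b,s)\|\le\|a\|+|s|$. Hence it is continuous at every point of $z(\Omega)$.

If the conclusion failed, then along a subsequence there would be $\varepsilon>0$ and points $x_j\to x$ in $\Omega$ with $\|\Phi(z_j(x_j))-f(x_j)\|\ge\varepsilon$. But $z_j(x_j)\to z(x)$, so both terms tend to $\Phi(z(x))=f(x)$, a contradiction.
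\end{proof}
The bound on $\Phi$ appears in the proof of \cite[Lemma~2]{HJTB}, where it gives continuity in $x$. Here it gives continuity in the inputs.

\subsection{Targets for the Zubov Projection Layer}
For the Zubov layer, the identity $g^\top f=\|g\|\psi$ reads
\begin{equation}\label{eq:pde}
  \nabla V^\top f=-\|\nabla V\|\,\omega\,(1-V^2).
\end{equation}

\begin{corollary}\label{cor:zubov}
Let $(f,V,\omega)\in\M_E$ satisfy \eqref{eq:pde} on a compact set $\Omega\subset E$, and let $\Mhat$ be dense in $\M_E$ on $\Omega$. Then $f$ is a uniform limit on $\Omega$ of fields in $\zpo(\Mhat)$.
\end{corollary}
\begin{proof}
The gradient $\nabla V$ vanishes only at $0$, where $f$ and $\omega$ vanish too. Take $(f_j,V_j,\omega_j)$ as in the definition of density, and apply Theorem~\ref{thm:layer} to $z_j=(f_j,\nabla V_j,-\omega_j(1-V_j^2))$.
\end{proof}

Equation \eqref{eq:pde} can simply be solved for $\omega$.

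\begin{lemma}\label{lem:target}
Let $f\in\mathcal F_E$, and let $V\in\Cc^1(E,[0,1))$ be positive definite with $\nabla V^\top f<0$ on $E\setminus\{0\}$. Put
\begin{equation*}
  \omega\triangleq-\,v(\nabla V)^\top f/(1-V^2).
\end{equation*}
Then $(f,V,\omega)\in\M_E$, and \eqref{eq:pde} holds on $E$.
\end{lemma}
\begin{proof}
The gradient $\nabla V$ vanishes at the minimum $0$ and, by strict decrease, nowhere else. Thus $\omega$ is continuous and positive away from $0$. The bound $|\omega|\le\|f\|/(1-V^2)$ shows that $\omega$ is zero and continuous at $0$. Multiplying its definition by $\|\nabla V\|(1-V^2)$ gives \eqref{eq:pde}.
\end{proof}

\subsection{Existence of a Target Lyapunov Function}
Call $q\in\Cc^1(D,\R)$ a \emph{weight} if $q(0)=0$ and $q(x)\ge\|x\|^2$ on $D$. The target of \cite{HJTB} corresponds to $q(x)=\|x\|^2$. Other weights are needed only in Section~\ref{sec:max}.

\begin{theorem}\label{thm:target}
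Let $f$ satisfy Assumption~\ref{ass}, let $q$ be a weight, and define on $\roa$
\begin{equation*}
  U(x)\triangleq\int_0^\infty q(\pi(t,x))\,dt,\qquad V\triangleq\tanh U.
\end{equation*}
Then $U$ is finite, $V\in\mathcal V_\roa$, and $V$ solves the Zubov equation
\begin{equation}\label{eq:zubov}
  \nabla V^\top f=-(1-V^2)\,q\quad\text{on }\roa.
\end{equation}
Moreover, \eqref{eq:pde} holds on $\roa$ for some $\omega\in\mathcal P_\roa$, and
\begin{equation}\label{eq:ratio}
  \limsup_{x\to0}\frac{\|f(x)\|}{\|\nabla V(x)\|}\le\|A\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Choose $\tau>0$ with $\|e^{\tau A}\|<1/2$, and put
\begin{equation*}
  F(x)\triangleq\pi(\tau,x),\qquad u(x)\triangleq\int_0^\tau q(\pi(t,x))\,dt .
\end{equation*}
Both maps are $\Cc^1$ on $\roa$ and vanish at $0$, and $DF(0)=e^{\tau A}$. So there are a ball $B_r\subset\roa$ and a constant $M$ with $\|DF\|\le1/2$ and $\|\nabla u\|\le M$ on $B_r$. On this ball $\|F(x)\|\le\|x\|/2$, so the chain rule gives $\|\nabla(u\circ F^k)\|\le2^{-k}M$, and hence $|u\circ F^k|\le2^{-k}Mr$. The series
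\begin{equation*}
  U=\sum_{k=0}^\infty u\circ F^k
\end{equation*}
and its termwise gradient therefore converge uniformly on $B_r$. Thus $U$ is $\Cc^1$ on $B_r$.

For all $x\in\roa$ and $t\ge0$,
\begin{equation}\label{eq:split}
  U(x)=\int_0^t q(\pi(s,x))\,ds+U(\pi(t,x)).
\end{equation}
Given $x_0\in\roa$, fix $t$ with $\pi(t,x_0)\in B_r$. The right side of \eqref{eq:split} is then finite and $\Cc^1$ near $x_0$. So $U$ is $\Cc^1$ on $\roa$, and it is positive definite because $q$ is. Differentiating \eqref{eq:split} at $t=0$ gives $\nabla U^\top f=-q$, which is \eqref{eq:zubov}. Lemma~\ref{lem:target} now shows that $V\in\mathcal V_\roa$ and supplies $\omega$.

Finally, \eqref{eq:zubov} and the Cauchy--Schwarz inequality give $(1-V^2)\|x\|^2\le\|\nabla V\|\|f\|$. For $x\neq0$, therefore,
\begin{equation*}
  \frac{\|f(x)\|}{\|\nabla V(x)\|}\le\frac1{1-V(x)^2}\,\frac{\|f(x)\|^2}{\|x\|^2},
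\end{equation*}
and \eqref{eq:ratio} follows from $f(x)=Ax+o(\|x\|)$.
\end{proof}

This yields the main result.

\begin{corollary}\label{cor:main}
Let $f$ satisfy Assumption~\ref{ass}, let $\Omega\subset\roa$ be compact, and let $\Mhat$ be dense in $\M_\roa$ on $\Omega$. For every $\varepsilon>0$, some $(\hat f_0,\widehat V,\hat\omega)\in\Mhat$ satisfies
\begin{equation*}
  \|f-\zpo(\hat f_0,\widehat V,\hat\omega)\|_{\Cc(\Omega)}\le\varepsilon .
\end{equation*}
\end{corollary}
\begin{proof}
Take $V$ and $\omega$ from Theorem~\ref{thm:target} with $q(x)=\|x\|^2$, and apply Corollary~\ref{cor:zubov} with $E=\roa$.
\end{proof}

\begin{remark}
The Cauchy--Schwarz step is used in \cite{HJTB} to prove that $\omega$ is continuous, whereas the ratio in \eqref{eq:ratio} is bounded there through the Hessian of $U$. That bound is written in \cite{HJTB} as a finite limit, and must be read as an upper limit. Indeed, for $f(x)=(-x_1,-2x_2)$ and $q(x)=\|x\|^2$ we have $U=x_1^2/2+x_2^2/4$. The ratio tends to $1$ along one axis and to $4=\|A\|^2$ along the other. In particular, \eqref{eq:ratio} is sharp.
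\end{remark}

\begin{remark}
Exponential stability enters only through Theorem~\ref{thm:target}. If $f$ is locally Lipschitz and $0$ is asymptotically stable, there is a smooth positive definite $W$ on $\roa$ with $\nabla W^\top f<0$ away from $0$ \cite[Theorem~4.17]{Khalil}. Lemma~\ref{lem:target} applies to $\tanh W$, so Corollary~\ref{cor:main} remains true for such $f$. This deeper converse theorem is used nowhere else in the paper.
\end{remark}

\section{Maximality and the Region of Attraction}\label{sec:max}
One clause of \cite[Theorem~2]{HJTB} remains. Call the function $V$ of Theorem~\ref{thm:target} \emph{maximal} if $V(x)\to1$ whenever $x\in\roa$ tends to a point of $\partial\roa$ or to infinity. This implies the boundary condition of \cite[Lemma~1]{HJTB}, which includes infinity only when $\partial\roa$ is unbounded.

\subsection{A Counterexample}
Liu \cite[Section~III]{Liu} observed that, for $q(x)=\|x\|^2$, the function $U$ can stay bounded at infinity. The following polynomial system on $D=\R^2$ shows that it can also stay bounded at finite boundary points:
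\begin{equation*}
  \dot x_1=(1+x_1^2)^2(x_1^2x_2-x_1),\qquad \dot x_2=-x_2-x_1^3 .
\end{equation*}
Here $A=-I$, so \cite[Assumption~1]{HJTB} holds. The system is built around the classical function (cf.\ \cite[Section~4.1]{Khalil})
\begin{equation*}
  W(x)\triangleq\frac12\Bigl(\frac{x_1^2}{1+x_1^2}+x_2^2\Bigr),
\end{equation*}
which satisfies $\nabla W^\top f=-\|x\|^2$. Integration along trajectories gives $U=W$ on $\roa$.

On the set $Q\triangleq\{x_1\ge1,\ x_2\ge2\}$ we have $\dot x_1\ge x_1^6x_2/2>0$ and
\begin{equation*}
  \frac{d}{dt}\Bigl(x_2-\frac2{x_1^2}\Bigr)\ge2x_1^3x_2-x_2-x_1^3\ge0 .
\end{equation*}
While the trajectory from $(1,5)$ is in $Q$, it thus has $x_1$ increasing and $x_2>3$, so it never leaves $Q$. Hence $\roa\ne\R^2$, and $\partial\roa$ is nonempty. At every $y\in\partial\roa$, the function $V$ tends to $\tanh W(y)<1$.

\subsection{Conditions for Maximality}
\begin{proposition}\label{prop:max}
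In the setting of Theorem~\ref{thm:target}, let $K_c\triangleq\{x\in\roa\mid U(x)\le c\}$ for $c>0$.
\begin{enumerate}
  \item If $y\in\partial\roa\cap D$ and $T(y)=\infty$, then $V(x)\to1$ as $x\to y$.
  \item $V$ is maximal if and only if each $K_c$ lies in a compact subset of $D$.
  \item If $\overline\roa\subseteq D$ and $\|f(x)\|\le L\|x\|$ on $\roa$ for some $L$, then $V$ is maximal for every weight.
  \item There is always a weight for which $V$ is maximal.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Since $y\notin\roa$, its trajectory avoids the ball $B_r\subset\roa$. By continuity of the flow, for every $t>0$,
\begin{equation*}
  \liminf_{x\to y}U(x)\ge\int_0^tq(\pi(s,y))\,ds\ge r^2t .
\end{equation*}

2) Maximality means that each $K_c$ is bounded and has no limit point on $\partial\roa$, that is, each $K_c$ is compact. This gives necessity. Conversely, let $K_c\subseteq K$ with $K\subset D$ compact, and let $y$ be a limit point of $K_c$. By \eqref{eq:split}, $K_c$ is positively invariant, so by continuity the trajectory of $y$ stays in $K$. Thus $T(y)=\infty$, and item~1 excludes $y\in\partial\roa$.

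3) For $x\in\roa$, writing $\pi=\pi(t,x)$,
\begin{equation*}
  \|x\|^2=-\int_0^\infty2\pi^\top f(\pi)\,dt\le2L\,U(x).
\end{equation*}
So $K_c$ is a bounded subset of $\overline\roa\subseteq D$, and item~2 applies.

4) Take a smooth $b:D\to[0,\infty)$ such that every set $\{b\le c\}$ is compact \cite[Proposition~2.28]{Lee}. After changing $b$ near $0$, we may assume that it vanishes on a ball $B_\rho$. The weight
\begin{equation*}
  q(x)\triangleq\|x\|^2+\bigl(\nabla b(x)^\top f(x)\bigr)^2
\end{equation*}
satisfies $q\ge2\rho|\nabla b^\top f|$ on $D$. Integration along trajectories gives $U\ge2\rho b$ on $\roa$, and item~2 applies.
\end{proof}

Item~3 covers every ROA with compact closure in $D$. It also covers fields on $\Rn$ that are Lipschitz on $\roa$. This Lipschitz condition is a hypothesis of the converse theorem of \cite{VV} as quoted in \cite[Lemma~1]{HJTB}, but is absent from \cite[Theorem~2]{HJTB}. The argument for item~1 is standard; see \cite[Lemma~1]{KSX}. Items~2 and~4 adapt to general domains the properness argument of \cite[Theorem~7]{Liu}, where the integrand is enlarged by $\|f\|^2$.

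\section{Conclusion and Perspectives}\label{sec:concl}
Universality of the Zubov projection layer follows from the continuity of one finite-dimensional map and the convergence of one geometric series. It requires neither higher derivatives of the flow nor maximality of the target.

Our compactness argument gives no rate. When one is wanted, the error estimate in the proof of \cite[Theorem~1]{HJTB} can be combined with \eqref{eq:ratio}, now for $\Cc^1$ fields. As in \cite{HJTB}, density of the approximators is a hypothesis. The approximation results for Lyapunov networks in \cite{Liu,Jongeneel} are natural starting points for verifying it for concrete architectures.

\appendix[Targets Defined on the Whole Domain]
We show that Corollary~\ref{cor:main} also holds if $\Mhat$ is assumed dense on $\Omega$ in $\M_D$ instead of $\M_\roa$. By Corollary~\ref{cor:zubov} with $E=D$, it suffices to find functions in $\mathcal V_{\Rn}$ and $\mathcal P_{\Rn}$ that agree with $V$ and $\omega$ near $\Omega$. We use a version of the classical identification of $\roa$ with $\Rn$ \cite{Wilson}.

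Let $\tau$, $F$, and $r$ be as in the proof of Theorem~\ref{thm:target}. The open sets $\{x\in\roa\mid F^m(x)\in B_{r/2}\}$ increase with $m$ and cover $\roa$, so $F^m(\Omega)\subset B_{r/2}$ for some $m$. Choose a smooth function $\chi$ with compact support in $\roa$ that equals $1$ on $\pi([0,m\tau]\times\Omega)$. Let $G$ be the time-$m\tau$ map of the field $\chi f$, extended by zero to $\Rn$. Then $G$ is a $\Cc^1$ diffeomorphism of $\Rn$ that equals $F^m$ on $\Omega$. It fixes $0$ and every point outside $\roa$, so $G(\roa)=\roa$.

Let $\sigma:\Rn\to B_r$ be a radial diffeomorphism that is the identity on $B_{r/2}$, and put $h\triangleq G^{-1}\circ\sigma\circ G$. The map $h:\Rn\to\roa$ is injective, fixes $0$, and has an invertible Jacobian everywhere. It is the identity on the neighborhood $G^{-1}(B_{r/2})$ of $\Omega$. Hence $V\circ h$ and $\omega\circ h$ are the required functions.

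\begin{thebibliography}{99}
\bibitem{HJTB} A.~Harting, K.~H. Johansson, S.~Tarbouriech, and M.~Barreau, ``Learning locally stable neural ODEs and their regions of attraction,'' arXiv:2606.19109, 2026.
\bibitem{Zubov} V.~I. Zubov, \emph{Methods of A.~M. Lyapunov and Their Application}. Noordhoff, 1964.
\bibitem{VV} A.~Vannelli and M.~Vidyasagar, ``Maximal Lyapunov functions and domains of attraction for autonomous nonlinear systems,'' \emph{Automatica}, vol.~21, no.~1, pp.~69--80, 1985.
\bibitem{MK} G.~Manek and J.~Z. Kolter, ``Learning stable deep dynamics models,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~32, 2019.
\bibitem{Giesl} P.~Giesl, \emph{Construction of Global Lyapunov Functions Using Radial Basis Functions}, Lecture Notes in Math., vol.~1904. Springer, 2007.
\bibitem{LMFZ} J.~Liu, Y.~Meng, M.~Fitzsimmons, and R.~Zhou, ``Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification,'' \emph{Automatica}, vol.~175, Art.~112193, 2025; arXiv:2312.09131.
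\bibitem{Liu} J.~Liu, ``Universal approximation of maximal Lyapunov functions with anchored neural networks,'' arXiv:2608.17290, 2026.
\bibitem{BKBG} St.~Balint, E.~Kaslik, A.~M. Balint, and A.~Grigis, ``Methods for determination and approximation of the domain of attraction in the case of autonomous discrete dynamical systems,'' \emph{Adv. Difference Equ.}, Art.~23939, 2006.
\bibitem{GieslD} P.~Giesl, ``On the determination of the basin of attraction of discrete dynamical systems,'' \emph{J. Difference Equ. Appl.}, vol.~13, no.~6, pp.~523--546, 2007.
\bibitem{Perko} L.~Perko, \emph{Differential Equations and Dynamical Systems}, 3rd~ed. Springer, 2001.
\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{Lee} J.~M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd~ed. Springer, 2013.
\bibitem{KSX} W.~Kang, K.~Sun, and L.~Xu, ``Data-driven computational methods for the domain of attraction and Zubov's equation,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~3, pp.~1600--1611, 2024; arXiv:2112.14415.
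\bibitem{Jongeneel} W.~Jongeneel, ``Learning Morse Lyapunov functions through invertible neural networks,'' arXiv:2611.21030, 2026.
\bibitem{Wilson} F.~W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol.~3, pp.~323--329, 1967.
\end{thebibliography}
\end{document}
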